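\documentclass[british]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,babel}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ih}{\widehat{\mathcal{I}}_k}
\newcommand{\Ck}{\mathfrak{C}_k}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle_M}

\title{Cubic stratification of every order through coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haber's first estimator of $\int_{[0,1]^s}f(u)\dd u$ is the plain average of $f$
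over $n=k^s$ independent points, each uniform in its own cube of side $1/k$. Its
error is of order $n^{-1/2-1/s}$, however smooth $f$ is. We show that independence
is the only cause of this limitation. The same $n$ uniform points can be coupled so
that the same average has the optimal error $n^{-1/2-r/s}$ for every smoothness $r$
at once, with no boundary condition on $f$. This can be done while multiplying the
variance by at most $1+\eps$ for every square integrable $f$. Under this constraint,
we prove that the best possible error has exact order
$n^{-1/2-1/s}(1+\eps n)^{-(r-1)/s}$, uniformly in $\eps\in[0,1]$, and that the
highest possible degree of polynomial exactness grows like $(\eps n)^{1/(2s)}$.
\end{abstract}

\section{Introduction}

\subsection{Background}

We consider the unbiased estimation of $\I(f):=\int_{[0,1]^s}f(u)\dd u$ from $n$
values of $f$. On the class of functions with $r$ continuous derivatives, the best
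rate for the root mean square error (RMSE) of a randomised algorithm is
$n^{-1/2-r/s}$, and the best rate for a deterministic algorithm is $n^{-r/s}$
\cite{Bak,Novak}. For $r=1$, Haber \cite{Haber66} attained the first rate by cutting
$[0,1]^s$ into $n=k^s$ cubes, drawing one uniform point in each cube independently,
and averaging.

Higher orders have been reached by modifying this estimator. Haber used antithetic
pairs for $r=2$ \cite{Haber67}, and later stochastic quadratures, that is, unbiased
rules which are exact for polynomials of a given degree \cite{Haber69}. He
constructed such rules with equal weights up to degree three. Chopin and Gerber
\cite{CG} obtained every order $r$ with two estimators. The first subtracts control
variates built from finite differences and uses three evaluations per cube. The
second uses $r$ evaluations per cube and requires $f$ to vanish at the boundary. Both
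depend on $r$, and both have signed weights when $r\geq3$.

Outside cubic stratification, the randomised Frolov rule \cite{KN,Ullrich} is
unbiased and optimal for all $r$ simultaneously. It is also optimal for mixed
smoothness, which we do not consider. For functions that do not vanish at the
boundary it relies on a change of variables, so its weights are unequal. Dick's
scrambled nets \cite{Dick} are unbiased and have equal weights, but their order is
limited by an interlacing factor chosen in advance. Among recent works, Neumayer,
Sch\"afer and Ullrich \cite{NSU} obtain exact rules with nearly equal weights by
reweighting independent points. Lotz and Klatt \cite{LK}, following \cite{GJT},
obtain point processes whose fluctuations vanish to any fixed order by placing an
equal-weight quadrature in each cell of a tiling.

\subsection{Motivation and plan}

The stratified methods above keep the cubes independent and change what is computed
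in each cube. We ask what can be gained by doing the reverse. We keep one point per
cube, its uniform distribution and the weight $1/n$, and we change only the joint law
of the points. Any such estimator is unbiased. It is also non-negative when $f$ is,
as required in pseudo-marginal sampling \cite{AR}.

Dependence that helps for some integrands can hurt for others. We therefore require
that, for every $f\in L_2([0,1]^s)$, the variance is at most $1+\eps$ times what it
would be under independence. Let
\begin{equation}\label{eq:rate}
R_r(n,\eps):=n^{-1/s}(1+\eps n)^{-(r-1)/s},\qquad \eps\in[0,1].
\end{equation}
Our main result is that, under this requirement, the smallest worst-case RMSE for
smoothness $r$ is $n^{-1/2}R_r(n,\eps)$, up to constants that depend only on $r$ and
$s$. For $\eps=0$ this is Haber's rate. For any fixed $\eps>0$ it is $n^{-1/2-r/s}$,
the optimal rate among all algorithms.

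In Section~\ref{sec:main} we construct a coupling that attains this bound for all $r$
at once (Theorem~\ref{thm:main}). Its error is also $\mathcal{O}(R_r(n,\eps))$ with
probability one, and it integrates exactly all polynomials up to a degree proportional
to $(\eps n)^{1/(2s)}$. We know of no earlier unbiased equal-weight rule that is
optimal for all $r$ without boundary conditions, even among rules that are not
stratified. Section~\ref{sec:lower} shows that neither the error nor the degree can
be improved (Theorem~\ref{thm:lower}), and that exactness of degree $d$ requires
dependence over a distance of order $d^2$ cubes. Section~\ref{sec:pract} comments on
implementation and Section~\ref{sec:future} lists some open questions. The proofs of
two lemmas are in Appendix~\ref{app}.

\subsection{Connection with balanced sampling}

Reducing variance through dependence, with the marginals held fixed, is the principle
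of antithetic variates \cite{HM,CCFR}. We generate the points one binary digit at a
time, so that each step is a problem of balanced sampling \cite{DT}. Our constraint on
the variance is the analogue of the robustness criterion of Harshaw et
al.\ \cite{HSSZ}, who study the trade-off between balance and robustness for a single
vector of random signs. Owen \cite{Owen} proved a guarantee of this kind for scrambled
nets, with crude Monte Carlo as the benchmark.

Balancing signs leaves a rounding error, which would limit the order of the method.
The main new step is a way to remove this error without altering the marginals. We
divide the cubes into two teams that draw their digits in turn. Each team biases its
digits so as to cancel the error just made by the other. That error has mean zero given
the past digits of the correcting team, so every point remains exactly uniform. The
argument resembles cross-fitting in statistics, repeated at every binary scale.

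\subsection{Notation regarding functions}

All function spaces are on $[0,1]^s$ unless stated otherwise. We write $\|\cdot\|_p$
for the $L_p$ norm, $H^r$ for the Sobolev space of order $r$, $\Cf^r$ for the $r$
times continuously differentiable functions, and
\[
|f|_{r,p}:=\max_{|\alpha|=r}\|D^\alpha f\|_p,\qquad
\|f\|_{r,p}:=\max_{0\leq j\leq r}|f|_{j,p}.
\]
The degree of a polynomial is its total degree, and $\mu(g):=\int g\,\dd\mu$. Positive
constants that depend only on $s$ are denoted by $C$, and those that depend only on $r$
and $s$ by $C_r$. Their values may change from line to line.

\subsection{Notation related to couplings}

Following \cite{CG}, we let $\Ck$ be the set of centres of the $n=k^s$ cubes and
$B_k(c)$ the closed cube with centre $c$. A \emph{coupling} is a joint law of
$(U_c)_{c\in\Ck}$ under which each $U_c$ is uniform on $[-1/2k,1/2k]^s$. Put
\[
\Ih(f):=\frac1n\sum_{c\in\Ck}f(c+U_c),\qquad
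\sigma_c^2(f):=\var\, f(c+U_c),\qquad
V_k(f):=\frac1{n^2}\sum_{c\in\Ck}\sigma_c^2(f).
\]
Thus $V_k(f)$ is the variance of Haber's estimator. A coupling is
\emph{$\eps$-safe} if $\var\,\Ih(f)\leq(1+\eps)V_k(f)$ for all $f\in L_2$. It is
\emph{exact to degree $d$} if $\Ih(f)=\I(f)$ almost surely for every polynomial $f$ of
degree at most $d$. Poincar\'e's inequality on each cube gives
\begin{equation}\label{eq:poincare}
V_k(f)\leq Cn^{-1}k^{-2}|f|_{1,2}^2,\qquad f\in H^1.
\end{equation}

\section{Integration with coupled strata}\label{sec:main}

\subsection{Preliminaries: binary digits}

Write the $i$th coordinate of $U_c$ as $(2k)^{-1}\sum_{j\geq1}2^{-j}\xi_{c,i,j}$, with
digits $\xi_{c,i,j}\in\{-1,1\}$ ordered lexicographically in $(i,j)$. Then $U_c$ is
uniform provided each of its digits has mean zero given the earlier digits of the same
$U_c$.

Freeze the digits of $U_c$ that precede $\xi_{c,i,j}$, and let $\nu_{c,i,j}$ be the law
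that $c+U_c$ would have if the other digits were independent fair signs. Under this
product measure the $i$th coordinate is uniform on an interval of length $2^{1-j}/k$.
Let $\mu_{c,i,j}$ be obtained by replacing this uniform law by the symmetric triangular
law on the same interval. Then $\mu_{c,i,j}\leq2\nu_{c,i,j}$. The digit $\xi_{c,i,j}$
selects one half of the interval, so for $f\in\Cf^1$ the fundamental theorem of calculus
gives
\[
\nu_{c,i,j+1}(f)-\nu_{c,i,j}(f)=\xi_{c,i,j}\,y_{c,i,j},\qquad
y_{c,i,j}:=\frac{2^{-j}}{2k}\,\mu_{c,i,j}(\partial_if).
\]
Summing these increments we obtain the absolutely convergent expansion
\begin{equation}\label{eq:digits}
n\{\Ih(f)-\I(f)\}=\sum_{i=1}^s\sum_{j\geq1}\sum_{c\in\Ck}\xi_{c,i,j}\,y_{c,i,j}.
\end{equation}
If $U_c$ is uniform, $\nu_{c,i,j}$ is its conditional law (shifted by $c$) given its
earlier digits, and the increments are orthogonal. Hence, for continuous $h$,
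\begin{equation}\label{eq:unif}
\sum_{i,j}\E[y_{c,i,j}^2]=\sigma_c^2(f),\qquad
\E[\mu_{c,i,j}(h^2)]\leq2n\int_{B_k(c)}h(u)^2\dd u .
\end{equation}

\subsection{Blocks and teams}

Let $K\geq16$ be an integer, to be chosen large enough in terms of $s$ only. Until $K$
is fixed, in the proof of Theorem~\ref{thm:main}, no constant depends on it. Set
\begin{equation}\label{eq:d}
d:=\big\lfloor(\eps n)^{1/(2s)}/(3K)\big\rfloor .
\end{equation}
If $d=0$ we take the $U_c$ independent. In the rest of the construction $d\geq1$, so that
$k/(Kd^2)\geq9K\eps^{-1/s}$.

On each axis, arrange the $k$ intervals into $Kd^2$ consecutive groups whose sizes differ
by at most one. This divides $[0,1]^s$ into closed boxes $M$, called \emph{blocks}. Their
sides are at most $\ell:=2/(Kd^2)$. A block of volume $|M|$ contains $n|M|\geq3K/\eps$
cubes. Divide the cubes of each block as evenly as possible between two \emph{teams}. The
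number $N$ of cubes of either team in $M$ then satisfies
\begin{equation}\label{eq:sizes}
n|M|\geq N\geq n|M|/3\geq K/\eps .
\end{equation}

Write $\av{G}$ for the mean of a function $G$ over $M$, and for $G\in\Cf^\infty$ define the
function
\[
\Omega G:=\sum_{\alpha\in\{0,1\}^s\setminus\{0\}}\ell^{|\alpha|}\,|D^\alpha G| .
\]
Suppose that $M=\prod_i[a_i,a_i+\ell_i]$, and let $(\alpha,z)$ be uniformly distributed on
$(\{0,1\}^s\setminus\{0\})\times M$. Put
\[
\gamma_G:=(2^s-1)\,D^\alpha G(z)\prod_{i}\ell_i^{\alpha_i},\qquad
\phi(x):=\prod_{i:\,\alpha_i=1}\Big(\frac{z_i-a_i}{\ell_i}-\ind\{z_i>x_i\}\Big)\in[-1,1].
\]
On $[0,1]$ one has $G(x)=\int_0^1G+\int_0^1G'(z)(z-\ind\{z>x\})\dd z$. Applying this in each
variable, after rescaling, gives for all $x\in M$
\begin{equation}\label{eq:rep}
G(x)-\av{G}=\E[\gamma_G\,\phi(x)],\qquad
\E|\gamma_G|\leq\av{\Omega G},\qquad
\E[\gamma_G^2]\leq2^s\av{(\Omega G)^2}.
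\end{equation}
In particular $|G-\av{G}|\leq\av{\Omega G}$ on $M$.

\subsection{Reconstruction from block averages}

By \eqref{eq:digits}, cancelling the error of one team by means of the other amounts to
recovering $\partial_if$ from irregular local averages. We use a smoothing operator that has
every order of accuracy up to $d$, including at the boundary. It is constructed in
Appendix~\ref{app:T}.

\begin{lemma}\label{lemma:T}
For every $d\geq1$ there is a linear operator $T:L_1\to\Cf^\infty$ such that, for
$p\in\{1,2,\infty\}$,
\begin{enumerate}
\item $\|D^\alpha Tg\|_p\leq Cd^{2|\alpha|}\|g\|_p$ for all $g\in L_p$ and
$\alpha\in\{0,1\}^s$;
\item $\|g-Tg\|_p\leq C_rd^{-2r}|g|_{r,p}$ for all $0\leq r\leq d$ and $g\in\Cf^r$.
\end{enumerate}
\end{lemma}

The next lemma uses the Neumann series argument of irregular sampling theory \cite{FG}.

\begin{lemma}\label{lemma:S}
For each block $M$ let $\omega_M$ be a probability measure on $M$, and let
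$Qg:=\sum_M\omega_M(g)\ind_M$. If $K$ is large enough, there is a linear operator
$S:L_1\to\Cf^\infty$ such that, for $p\in\{1,2,\infty\}$,
\begin{equation}\label{eq:S}
\|Sv\|_p\leq C\|v\|_p,\qquad\|\Omega Sv\|_p\leq CK^{-1}\|v\|_p,
\end{equation}
and such that, for every continuous $g$,
\begin{equation}\label{eq:res}
g-SQg=h+S(h-Qh),\qquad\text{where } h:=g-Tg.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:T}, $\|\Omega Tv\|_p\leq CK^{-1}\|v\|_p$. By \eqref{eq:rep},
$|Tv-QTv|\leq2\av{\Omega Tv}$ almost everywhere on $M$. Averaging over blocks is a contraction
of $L_p$, so $J:=T-QT$ has norm at most $C/K\leq1/2$ on $L_p$. Therefore
$S:=T\sum_{j\geq0}J^j$ satisfies \eqref{eq:S}. Finally $g-Jg=Qg+(h-Qh)$. Applying $S$ gives
$Tg=SQg+S(h-Qh)$, which is \eqref{eq:res}.
\end{proof}

\subsection{Balanced signs}

The following lemma, proved in Appendix~\ref{app:signs}, describes how one team draws its digits
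in one block. The negative term in its second part will pay for the corrections made between
the teams.

\begin{lemma}\label{lemma:signs}
Let $\mu_1,\dots,\mu_N$ be probability measures on a block $M$, and let $\beta\in[-1,1]$. There
are random signs $\xi_1,\dots,\xi_N$, each with mean $\beta$, such that the variables
$\eta_l:=\xi_l-\beta$ have the following properties. For all $G\in\Cf^\infty$ and $y\in\R^N$, with
$\bar y:=N^{-1}\sum_ly_l$,
\begin{enumerate}
\item $\big|\sum_l\eta_l\,\mu_l(G)\big|\leq4\av{|G|}+2N\av{\Omega G}$ for every outcome;
\item $\E\big[\big(\sum_l\eta_l\{y_l-\mu_l(G)\}\big)^2\big]
\leq\big(1+\frac{16}{N}\big)\sum_ly_l^2-N\bar y^2+C\av{G^2}+CN\av{(\Omega G)^2}$;
\item $\E\exp\big(\sum_l\eta_ly_l\big)\leq\exp\big(3N\max_ly_l^2\big)$.
\end{enumerate}
\end{lemma}

\subsection{Proposed coupling}

The coordinates $i=1,\dots,s$ are generated one after the other. Fix $i$ and drop it from the
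notation. The coordinate is generated in \emph{moves} $t=1,2,\dots$. Let $A_t\subset\Ck$ be the first
team if $t$ is odd and the second team if $t$ is even, and let $N_{M,t}$ be the number of its
members in $M$. At move $t$, each $c\in A_t$ receives its digit of rank $j=\lceil t/2\rceil$. We write
$\xi_{c,t}$, $\mu_{c,t}$ and $y_{c,t}$ for $\xi_{c,i,j}$, $\mu_{c,i,j}$ and $y_{c,i,j}$, and set
\[
\lambda_t:=\frac{2^{-\lceil t/2\rceil}}{2k},\qquad\text{so that}\quad
\sum_{t\geq1}\lambda_t=\frac1k,\quad\frac{\lambda_t}{\lambda_{t+1}}\in\{1,2\}.
\]
Let $Q_t$ and $S_t$ be the operators of Lemma~\ref{lemma:S} for the measures
$\omega_M=N_{M,t}^{-1}\sum_{c\in A_t\cap M}\mu_{c,t}$.

Start from $\beta_{M,1}:=0$ for all $M$. Move $t$ consists of two steps.
\begin{enumerate}
\item Given the past, and independently for each block $M$, draw $(\xi_{c,t})_{c\in A_t\cap M}$ as in
Lemma~\ref{lemma:signs}, with measures $\mu_{c,t}$ and mean $\beta_{M,t}$. Put
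$\eta_{c,t}:=\xi_{c,t}-\beta_{M,t}$.
\item For each block $M$, set the bias of the other team to
\begin{equation}\label{eq:beta}
\beta_{M,t+1}:=-\frac{\lambda_t}{\lambda_{t+1}N_{M,t+1}}
\sum_{c\in A_t}\eta_{c,t}\,\mu_{c,t}(S_{t+1}\ind_M).
\end{equation}
\end{enumerate}
This procedure depends on $s$, $k$ and $\eps$, but not on $f$ or $r$.

Let $\F_t$ be the $\sigma$-field generated by the earlier coordinates and the first $t$ moves for the
current coordinate. The team $A_{t+1}$ does not play at move $t$. Hence the digits that its members
hold before move $t+1$ are $\F_{t-1}$-measurable, and so are $Q_{t+1}$ and $S_{t+1}$.

\begin{lemma}\label{lemma:main}
If $K$ is large enough, then $|\beta_{M,t}|\leq1$ for all $M$ and $t$, and each $U_c$ is uniform.
Moreover, for $f\in\Cf^1$,
\begin{equation}\label{eq:Z}
n\{\Ih(f)-\I(f)\}=\sum_{i=1}^s\sum_{t\geq1}Z_{i,t},\qquad
Z_{i,t}:=\lambda_t\sum_{c\in A_t}\eta_{c,t}\,
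\mu_{c,t}\big(\partial_if-S_{t+1}Q_{t+1}\partial_if\big),
\end{equation}
and $\E[Z_{i,t}\mid\F_{t-1}]=0$.
\end{lemma}

\begin{proof}
Suppose that move $t$ is well defined, and let $G=S_{t+1}\ind_M$. Sum the first part of
Lemma~\ref{lemma:signs} over all blocks, and use \eqref{eq:sizes} and then \eqref{eq:S} with $p=1$:
\[
\Big|\sum_{c\in A_t}\eta_{c,t}\,\mu_{c,t}(G)\Big|
\leq\frac{4n}{K}\|G\|_1+2n\|\Omega G\|_1\leq\frac{Cn|M|}{K}.
\]
Since $N_{M,t+1}\geq n|M|/3$, we get $|\beta_{M,t+1}|\leq6C/K\leq1$. By induction all moves are well
defined.

In \eqref{eq:beta} the coefficients of the $\eta_{c,t}$ are $\F_{t-1}$-measurable, and
$\E[\eta_{c,t}\mid\F_{t-1}]=0$. Thus, for $t\geq1$ and $c\in A_{t+1}\cap M$,
\[
\E[\xi_{c,t+1}\mid\F_{t-1}]=\E[\beta_{M,t+1}\mid\F_{t-1}]=0 .
\]
The earlier digits of this $U_c$ are $\F_{t-1}$-measurable. Also $\E[\xi_{c,1}\mid\F_0]=0$ for
$c\in A_1$. So every digit has mean zero given the earlier digits of the same point, and each $U_c$ is
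uniform.

Finally, let $g=\partial_if$. Let $v_t:=\lambda_tQ_tg$, whose value on $M$ is the mean
$\bar y_{M,t}$ of the $y_{c,t}$ over $c\in A_t\cap M$. The contribution of move $t$ to
\eqref{eq:digits} is
\[
\sum_{c\in A_t}\eta_{c,t}\,y_{c,t}+\sum_MN_{M,t}\,\beta_{M,t}\,\bar y_{M,t}.
\]
The second sum vanishes for $t=1$. By \eqref{eq:beta} and the linearity of $S_{t+1}$,
\[
\sum_MN_{M,t+1}\,\beta_{M,t+1}\,\bar y_{M,t+1}
=-\lambda_t\sum_{c\in A_t}\eta_{c,t}\,\mu_{c,t}(S_{t+1}Q_{t+1}g).
\]
Adding the first sum of move $t$ to the second sum of move $t+1$ gives $Z_{i,t}$. The rearrangement is
justified because both sums are at most $2n\lambda_t\|g\|_\infty$ in absolute value. In $Z_{i,t}$ the
coefficients of the $\eta_{c,t}$ are again $\F_{t-1}$-measurable, which proves the last claim.
\end{proof}

\subsection{Error bounds}

\begin{thm}\label{thm:main}
There is an integer $K$, depending only on $s$, such that for all $k\geq1$ and $\eps\in[0,1]$ the
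proposed coupling has the following properties, with $R_r$ and $d$ as in \eqref{eq:rate} and
\eqref{eq:d}.
\begin{enumerate}
\item $\E[\Ih(f)]=\I(f)$ for all $f\in L_1$, and the coupling is $\eps$-safe.
\item For all $r\geq1$ and $f\in H^r$,
\[
\E\big[|\Ih(f)-\I(f)|^2\big]^{1/2}\leq C_r\|f\|_{r,2}\;n^{-1/2}R_r(n,\eps).
\]
\item For all $r\geq1$ and $f\in\Cf^r$, $|\Ih(f)-\I(f)|\leq C_r\|f\|_{r,\infty}R_r(n,\eps)$ almost
surely, and for all $\delta\in(0,1)$,
\[
\P\Big\{|\Ih(f)-\I(f)|\leq C_r\|f\|_{r,\infty}\;n^{-1/2}R_r(n,\eps)\sqrt{\log(2/\delta)}\Big\}
\geq1-\delta .
\]
\item The coupling is exact to degree $d$.
\end{enumerate}
When $r\leq d+1$, the norms $\|f\|_{r,p}$ may be replaced by the seminorms $|f|_{r,p}$.
\end{thm}

\begin{proof}
Unbiasedness holds for every coupling. Assume first that $d\geq1$, and let $f\in\Cf^1$. The variables
$Z_{i,t}$ are orthogonal by Lemma~\ref{lemma:main}. Given $\F_{t-1}$, the contributions of the blocks to
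$Z_{i,t}$ are independent and centred. We keep the notation $g$ and $v_t$ of the previous proof. By
\eqref{eq:sizes} and \eqref{eq:S}, any function $G=S_{t+1}v$ satisfies
\begin{equation}\label{eq:cost}
\sum_M\big\{\av{G^2}+N_{M,t}\av{(\Omega G)^2}\big\}
\leq\frac nK\|G\|_2^2+n\|\Omega G\|_2^2\leq\frac{Cn}{K}\|v\|_2^2 .
\end{equation}

\emph{Part 1.} In each block apply the second part of Lemma~\ref{lemma:signs} to the numbers $y_{c,t}$
and to $G=(\lambda_t/\lambda_{t+1})S_{t+1}v_{t+1}$. By \eqref{eq:sizes} we have $16/N_{M,t}\leq\eps$ and
$\sum_MN_{M,t}\,\bar y_{M,t}^2\geq n\|v_t\|_2^2/3$. With \eqref{eq:cost}, this yields
\begin{equation}\label{eq:telescope}
\E[Z_{i,t}^2\mid\F_{t-1}]\leq(1+\eps)\sum_{c\in A_t}y_{c,t}^2
-\frac n3\|v_t\|_2^2+\frac{Cn}{K}\|v_{t+1}\|_2^2 .
\end{equation}
Now fix $K$ so that Lemmas~\ref{lemma:S} and \ref{lemma:main} apply and $C/K\leq1/3$ in
\eqref{eq:telescope}. The last two terms of \eqref{eq:telescope} then have a non-positive sum over $t$.
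Taking expectations and using \eqref{eq:unif}, we find
\[
n^2\,\var\,\Ih(f)\leq(1+\eps)\sum_{c\in\Ck}\sigma_c^2(f).
\]
Both sides are continuous on $L_2$ because the marginals are uniform, so the inequality extends to all
$f\in L_2$.

\emph{Part 2, for $r\leq d+1$.} By density we may assume that $f\in\Cf^r$. Let $h=g-Tg$. By
Lemma~\ref{lemma:T} and \eqref{eq:d}, for $p\in\{2,\infty\}$,
\begin{equation}\label{eq:h}
k^{-1}\|h\|_p\leq C_rk^{-1}d^{-2(r-1)}|f|_{r,p}\leq C_rR_r(n,\eps)|f|_{r,p}.
\end{equation}
Insert \eqref{eq:res} into \eqref{eq:Z}, and apply the second part of Lemma~\ref{lemma:signs} to the
numbers $\mu_{c,t}(h)$ and to $G=-S_{t+1}(h-Q_{t+1}h)$. By \eqref{eq:cost},
\[
\E[Z_{i,t}^2\mid\F_{t-1}]\leq\lambda_t^2\Big\{2\sum_{c\in A_t}\mu_{c,t}(h^2)
+Cn\|h-Q_{t+1}h\|_2^2\Big\}.
\]
Jensen's inequality and \eqref{eq:sizes} give
$n\|Q_{t+1}h\|_2^2\leq3\sum_{c\in A_{t+1}}\mu_{c,t+1}(h^2)$. It follows from \eqref{eq:unif} that
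$\E[Z_{i,t}^2]\leq Cn\lambda_t^2\|h\|_2^2$. Summing over $i$ and $t$ and using \eqref{eq:h} gives the
result, with the seminorm.

\emph{Part 3, for $r\leq d+1$.} By \eqref{eq:S}, \eqref{eq:res} and \eqref{eq:h}, we have
$\|g-S_{t+1}Q_{t+1}g\|_\infty\leq kb$, where $b:=C_rR_r(n,\eps)|f|_{r,\infty}$. Hence
$|Z_{i,t}|\leq2n\lambda_tkb$, and so $|\Ih(f)-\I(f)|\leq2sb$. By the third part of
Lemma~\ref{lemma:signs}, $\E[e^{\theta Z_{i,t}}\mid\F_{t-1}]\leq\exp(3n\theta^2\lambda_t^2k^2b^2)$ for all
$\theta\in\R$. Successive conditioning and dominated convergence give
\[
\E\exp\big(\theta\{\Ih(f)-\I(f)\}\big)\leq\exp(3s\theta^2b^2/n),
\]
and Chernoff's bound gives the tail estimate. Part 4 is the almost sure bound with $r=d+1$, since
$|f|_{d+1,\infty}=0$ for a polynomial of degree at most $d$.

\emph{Remaining cases.} If $d=0$ the points are independent. Parts 1 and 4 are then trivial, and parts 2
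and 3 hold for $r=1$ by \eqref{eq:poincare}, the mean value theorem and Hoeffding's inequality. Finally,
for any $d\geq0$, if $r>d+1$ then $1+\eps n\leq C_r$ by \eqref{eq:d}. The bounds for $r$ then follow from
those for $r=1$.
\end{proof}

\begin{remark}
Fix $\eps>0$ and $f\in H^r$. Approximating $f$ in $H^r$ by functions in $H^{r+1}$ shows that the RMSE is in
fact $o(n^{-1/2-r/s})$ as $k\to\infty$. This uses the fact that one coupling serves for all $r$.
\end{remark}

\section{Optimality}\label{sec:lower}

\subsection{Range of dependence}

Let $P_j$ be the Legendre polynomials and $p_m(x):=\sum_{j=0}^m(2j+1)P_j(1-2x)$. On $[0,1]$, both $|p_m|$
and $|p_m'|$ are largest at $0$, and
\begin{equation}\label{eq:legendre}
p_m(0)=\int_0^1p_m(x)^2\dd x=(m+1)^2,\qquad|p_m'(0)|=\tfrac12m(m+1)^2(m+2).
\end{equation}
Let $c_0$ be the centre of the cube that contains the origin. The next result is a counterpart of
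Bernstein's theorem that an equal-weight quadrature of degree $d$ on an interval needs at least a constant
times $d^2$ nodes \cite{Bernstein}.

\begin{prop}\label{prop:range}
Consider a coupling that is exact to some degree $d$. Let $L\in\{1,\dots,k\}$, and suppose that $U_c$ is
independent of $U_{c_0}$ for each $c\notin[0,L/k]^s$. Then $L\geq(\lfloor d/2s\rfloor+1)^2$. In particular,
every coupling that is exact to degree $d$ has $k\geq(d/2s)^2$.
\end{prop}

\begin{proof}
Let $m=\lfloor d/2s\rfloor$ and $f(x)=\prod_ip_m(kx_i/L)^2$. Take the conditional expectation of
$\Ih(f)=\I(f)$ given $U_{c_0}$. Each cube outside $[0,L/k]^s$ contributes exactly its integral. Since
$f\geq0$, it follows that almost surely
\[
f(c_0+U_{c_0})\leq n\int_{[0,L/k]^s}f(u)\dd u=L^s(m+1)^{2s}.
\]
The origin is in the support of $c_0+U_{c_0}$, and $f(0)=(m+1)^{4s}$. Hence $L\geq(m+1)^2$. For $L=k$ the
hypothesis is empty, which gives the last claim.
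\end{proof}

\begin{remark}
The order $d^2$ is attained. With $\eps=1$ and $k=L:=(3Kd)^2$, Theorem~\ref{thm:main} gives an equal-weight
stochastic quadrature of degree $d$. When $k$ is a multiple of $L$, we can use independent copies of it on
sub-cubes of side $L/k$. If stratification is not required, an equal-weight stochastic quadrature with
$\mathcal{O}(d^{2s})$ nodes can be obtained more simply. One rotates a spherical design of optimal size
\cite{BRV} at random, projects it on an axis as in \cite{Kuperberg}, and takes a tensor product.
\end{remark}

\subsection{Lower bounds for safe couplings}

A safe coupling cannot do much for an integrand that is concentrated on few cubes.

\begin{lemma}\label{lemma:rigid}
Consider an $\eps$-safe coupling, and let $f\in L_2$.
\begin{enumerate}
\item If $f$ vanishes outside $m$ of the cubes, then $\var\,\Ih(f)\geq\{1-\eps(m-1)\}V_k(f)$.
\item If $\var\,\Ih(f)=0$, then $\sigma_c^2(f)\leq\eps n^2V_k(f)$ for all $c\in\Ck$.
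\end{enumerate}
\end{lemma}

\begin{proof}
By assumption, the bilinear form
\[
\mathcal{A}(f,g):=(1+\eps)\sum_{c\in\Ck}\cov\big(f(c+U_c),g(c+U_c)\big)-n^2\,\cov\big(\Ih(f),\Ih(g)\big)
\]
is positive semi-definite. For $f_c:=f\ind_{B_k(c)}$ we have $\mathcal{A}(f_c,f_c)=\eps\sigma_c^2(f)$. In the
first case, $\mathcal{A}(f,f)\leq m\sum_c\mathcal{A}(f_c,f_c)=\eps mn^2V_k(f)$, which is the claim. In the
second case, $\mathcal{A}(f,f_c)=(1+\eps)\sigma_c^2(f)$ and $\mathcal{A}(f,f)=(1+\eps)n^2V_k(f)$, and the claim
follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{thm}\label{thm:lower}
Let $k\geq1$ and $\eps\in[0,1]$, and consider any $\eps$-safe coupling.
\begin{enumerate}
\item For every $r\geq1$ there is an $f\in\Cf^\infty$, vanishing near the boundary of $[0,1]^s$, such that
$\|f\|_{r,\infty}\leq1$ and
\[
\E\big[|\Ih(f)-\I(f)|^2\big]^{1/2}\geq C_r^{-1}\,n^{-1/2}R_r(n,\eps).
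\]
\item If the coupling is exact to some degree $d$, then $d\leq C(1+\eps n)^{1/(2s)}$.
\end{enumerate}
\end{thm}

\begin{proof}
For the first part, let $L$ be the largest integer in $\{1,\dots,k\}$ with $\eps(L^s-1)\leq1/2$. Either $L=k$ or
$\eps(2L)^s>1/2$, so $L/k\geq C^{-1}(1+\eps n)^{-1/s}$. Fix a non-zero smooth function $\psi$ with compact
support in $(0,1)^s$ and $\|\psi\|_{r,\infty}\leq1$. We have $V_j(\psi)>0$ for all $j$, and
$j^{s+2}V_j(\psi)\to\frac1{12}\int|\nabla\psi|^2>0$ by Taylor's theorem. Hence
$V_L(\psi)\geq C_r^{-1}L^{-s-2}$.

For $q\in\{0,\dots,\lfloor k/L\rfloor-1\}^s$ let $f_q(x):=(L/k)^r\psi(kx/L-q)$. There are at least $(k/2L)^s$
such functions. Their supports are disjoint, and each vanishes outside $L^s$ cubes. By Lemma~\ref{lemma:rigid},
\[
\var\,\Ih(f_q)\geq\tfrac12V_k(f_q)=\tfrac12(L/k)^{2r+2s}\,V_L(\psi).
\]
Averaging over all choices of signs shows that some $f=\sum_q\pm f_q$ satisfies
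\[
\var\,\Ih(f)\geq\sum_q\var\,\Ih(f_q)\geq C_r^{-1}n^{-1}k^{-2}(L/k)^{2r-2}
\geq C_r^{-1}n^{-1}R_r(n,\eps)^2 .
\]
This $f$ has $\|f\|_{r,\infty}\leq1$.

For the second part, let $m=\lfloor d/4s\rfloor$. We may assume that $m\geq1$. By Proposition~\ref{prop:range},
$k\geq4m^2$. Markov's inequality states that $\|P'\|_\infty\leq2m^2\|P\|_\infty$ for polynomials $P$ of degree at
most $m$ on $[0,1]$. So on $[0,1/k]$ both $p_m$ and $p_m'$ keep their sign and at least half of their absolute
value at $0$. For $f(x):=\prod_ip_m(x_i)$, \eqref{eq:legendre} then gives $|\partial_1f|\geq C^{-1}m^{2s+2}$ on
$B_k(c_0)$. Conditioning on the other coordinates, we obtain
\[
\sigma_{c_0}^2(f)\geq C^{-1}k^{-2}m^{4s+4}.
\]
In dimension one, the operator of Lemma~\ref{lemma:T} with parameter $m+1$ fixes $p_m$. Hence
$\|p_m'\|_2\leq Cm^2\|p_m\|_2$, and \eqref{eq:poincare} and \eqref{eq:legendre} give
$n^2V_k(f)\leq Cnk^{-2}m^{2s+4}$. The degree of $f$ is at most $d$, so the second part of
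Lemma~\ref{lemma:rigid} applies and yields $m^{2s}\leq C\eps n$.
\end{proof}

Since $\|f\|_{r,2}\leq\|f\|_{r,\infty}$, Theorems~\ref{thm:main} and \ref{thm:lower} show that, for
$p\in\{2,\infty\}$,
\[
\inf_{\eps\text{-safe couplings}}\ \sup_{\|f\|_{r,p}\leq1}\E\big[|\Ih(f)-\I(f)|^2\big]^{1/2}
\asymp n^{-\frac12-\frac1s}(1+\eps n)^{-\frac{r-1}{s}},
\]
with constants that depend only on $r$ and $s$.

\section{Practical details}\label{sec:pract}

The construction uses infinitely many moves, but it can be stopped early without introducing bias. For each
coordinate, make $2j$ moves and draw the remaining digits as independent fair signs. The proof of
Lemma~\ref{lemma:main} shows that the marginals are still uniform. Inequality \eqref{eq:telescope} holds at the last
move with $v_{2j+1}$ replaced by zero, so the coupling is still $\eps$-safe. The last uncorrected error and the
independent digits add at most $C2^{-j}k^{-1}|f|_{1,\infty}$ to the error. For a given $r$, a number of moves
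proportional to $r\log k$ therefore preserves the bounds for $\Cf^r$.

The points do not depend on $f$ and can be stored. We have not optimised $K$ or implemented the method. By
\eqref{eq:d}, our coupling differs from independent sampling only when $k\geq9K^2\eps^{-1/s}$, and we make no claim
that it competes with the estimators of \cite{CG} for moderate values of $n$.

\section{Future work}\label{sec:future}

The first task is to find a version of the coupling with small constants, perhaps with a local operator in place of
$T$. It would also be interesting to know which other domains and partitions admit such couplings. The proof that the
marginals are uniform needs only a way to halve each stratum repeatedly, but our error analysis uses the product
structure of the cubes.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lemma:T}}\label{app:T}

We first treat $s=1$, working on $[-1,1]$ after an affine change of variable. The operator combines a polynomial
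approximation $W$ with a convolution. Fix an even smooth function $a$ that equals $1$ on $[-1,1]$ and vanishes outside
$[-2,2]$.

\paragraph{A polynomial kernel.} For $x=\cos\theta$ and $y=\cos\psi$, with $\theta,\psi\in[0,\pi]$, let
\[
w(x,y):=\frac2\pi\sum_{j\geq1}a\Big(\frac jd\Big)\frac{\sin j\theta}{\sin\theta}\sin j\psi
=\frac{\Phi(\theta-\psi)-\Phi(\theta+\psi)}{\sin\theta},\qquad
\Phi(\zeta):=\frac1{2\pi}\sum_{j\in\Z}a\Big(\frac jd\Big)e^{\mathrm{i}j\zeta},
\]
and $Wg(x):=\int_{-1}^1w(x,y)g(y)\dd y$. The ratio $\sin j\theta/\sin\theta$ is a polynomial of degree $j-1$ in $x$,
and $W$ multiplies it by $a(j/d)$. So $W$ fixes all polynomials of degree less than $d$. Put
\[
\rho(x):=d^{-1}\sin\theta+d^{-2},\qquad\Lambda(x,y):=1+d|\theta-\psi| .
\]
We claim that, for all $r\geq0$ and $\sigma\geq2$,
\begin{equation}\label{eq:kernel}
|\partial_x^rw(x,y)|\leq C_{r,\sigma}\,\rho(x)^{-r-1}\Lambda(x,y)^{-\sigma}.
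\end{equation}
Localisation estimates of this type are classical (see \cite{PX}); we include a proof. Since $w(-x,-y)=w(x,y)$, we may
assume that $\theta\leq\pi/2$.

The functions $u\mapsto a(u)e^{-bu}$, $|b|\leq2$, have uniformly bounded derivatives of each order. Poisson summation
therefore gives $|\Phi(\zeta)|\leq C_\sigma d\{1+d\,\dist(\mathrm{Re}\,\zeta,2\pi\Z)\}^{-\sigma}$ for complex $\zeta$ with
$|\mathrm{Im}\,\zeta|\leq2/d$. Also $\dist(\theta\pm\psi,2\pi\Z)\geq|\theta-\psi|$, and
$|\sin\zeta|\geq(2/\pi)\dist(\zeta,\pi\Z)$ for all complex $\zeta$. Hence
\[
|w(\cos\zeta,y)|\leq\frac{C_\sigma\,d\,\Lambda(x,y)^{-\sigma}}{\dist(\zeta,\pi\Z)}
\qquad\text{if }|\zeta-\theta|\leq3/d\text{ and }|\mathrm{Im}\,\zeta|\leq2/d .
\]
Let $\Delta$ be the disc $|\zeta-\theta|\leq1/(2d)$. If $\theta\geq1/d$, the denominator is at least
$\theta/2\geq d\rho(x)/4$ on $\Delta$. If $\theta<1/d$, it is at least $3/(2d)\geq d\rho(x)/2$ on the circle
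$|\zeta|=3/(2d)$, which encloses $\Delta$, and we apply the maximum principle to the entire function
$\zeta\mapsto w(\cos\zeta,y)$. In both cases $|w(\cos\zeta,y)|\leq C_\sigma\rho(x)^{-1}\Lambda(x,y)^{-\sigma}$ on $\Delta$.

Next, for a complex number $z$, let $\zeta$ be a solution of $\cos\zeta=z$ that is nearest to $\theta$, and let
$\delta=|\zeta-\theta|$. Then $\dist(\zeta-\theta,2\pi\Z)=\delta$, and
$\dist(\zeta+\theta,2\pi\Z)\geq\max(\delta,2\theta-\delta)\geq\max(\delta,\theta)$. Thus
\[
|z-x|=2\Big|\sin\frac{\zeta-\theta}2\Big|\,\Big|\sin\frac{\zeta+\theta}2\Big|
\geq\frac2{\pi^2}\,\delta\max(\delta,\theta).
\]
If $\delta>1/(2d)$, the right-hand side exceeds $\rho(x)/40$. So $\cos\Delta$ contains the disc $|z-x|\leq\rho(x)/40$, and
Cauchy's estimates on that disc give \eqref{eq:kernel}.

\paragraph{Bounds for $W$.} Let $\kappa(x,y):=\rho(x)^{-1}\Lambda(x,y)^{-3}$. We have $\sin\theta\leq d\rho(x)$ and
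$\sin\psi\leq\sin\theta+|\theta-\psi|\leq d\rho(x)\Lambda(x,y)$. Consequently
\[
\int_{-1}^1\kappa(x,y)\dd x\leq1,\qquad\int_{-1}^1\kappa(x,y)\dd y\leq2,\qquad|x-y|\leq\rho(x)\Lambda(x,y)^2 .
\]
By Schur's test, the operator with kernel $\kappa$ has norm at most $2$ on every $L_p$. Since $\rho\geq d^{-2}$,
\eqref{eq:kernel} gives
\begin{equation}\label{eq:W1}
\|Wg\|_p\leq C\|g\|_p,\qquad\|(Wg)'\|_p\leq Cd^2\|g\|_p .
\end{equation}
Now let $1\leq r\leq d$ and $g\in\Cf^r$, and let $g_x$ be the Taylor polynomial of $g$ at $x$ of degree $r-1$. As $W$ fixes
$g_x$, we have $(Wg)^{(r)}(x)=\int\partial_x^rw(x,y)\{g(y)-g_x(y)\}\dd y$. For $z$ between $x$ and $y$ one has
$\Lambda(x,z)\leq\Lambda(x,y)$, and so
\[
|g(y)-g_x(y)|\leq|x-y|^{r-1}\Big|\int_x^y|g^{(r)}(z)|\dd z\Big|
\leq\rho(x)^r\Lambda(x,y)^{2r+1}\int_{-1}^1\kappa(x,z)|g^{(r)}(z)|\dd z .
\]
Taking $\sigma=2r+4$ in \eqref{eq:kernel}, we get $|(Wg)^{(r)}(x)|\leq C_r\int\kappa(x,z)|g^{(r)}(z)|\dd z$. Therefore
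\begin{equation}\label{eq:W2}
\|(Wg)^{(r)}\|_p\leq C_r\|g^{(r)}\|_p,\qquad0\leq r\leq d .
\end{equation}

\paragraph{The operator $T$.} By Stein's extension theorem \cite[Chapter VI, Theorem 5]{Stein}, there is a single linear
operator $\mathcal{E}$ that extends functions from $[-1,1]$ to $\R$ and is bounded for the norm $\|\cdot\|_{r,p}$, for every
$r\geq0$ and $1\leq p\leq\infty$. Let $\varphi$ be the Schwartz function whose Fourier transform is $a$. It has integral one
and all its higher moments vanish. Define
\[
T_0g(x):=\int_\R\varphi(u)\,\mathcal{E}g(x-u/d^2)\,\dd u,\qquad x\in[-1,1].
\]
Young's inequality and Taylor's formula give
\[
\|T_0g\|_p\leq C\|g\|_p,\qquad\|(T_0g)'\|_p\leq Cd^2\|g\|_p,\qquad\|g-T_0g\|_p\leq C_rd^{-2r}\|g\|_{r,p}.
\]
Set $Tg:=Wg+T_0(g-Wg)$. The first claim of the lemma follows from these bounds and \eqref{eq:W1}. Since
$g-Tg=(g-Wg)-T_0(g-Wg)$, \eqref{eq:W2} gives
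\[
\|g-Tg\|_p\leq C_rd^{-2r}\|g-Wg\|_{r,p}\leq C_rd^{-2r}\|g\|_{r,p},\qquad0\leq r\leq d .
\]
For $r\geq1$, $T$ fixes the Taylor polynomial $g_0$, and $\|g-g_0\|_{r,p}\leq C_r\|g^{(r)}\|_p$. Applying the last display to
$g-g_0$ proves the second claim.

For $s\geq2$, note that the univariate operator maps $L_1$ continuously into each $\Cf^m$. It therefore has a kernel with
bounded derivatives of all orders in its first variable. Let $T_i$ be this operator acting on the $i$th variable, and let
$T:=T_1\cdots T_s$. Both claims follow from Fubini's theorem, the second by means of the identity
$g-Tg=\sum_iT_1\cdots T_{i-1}(g-T_ig)$. \qed

\subsection{Proof of Lemma~\ref{lemma:signs}}\label{app:signs}

Draw the random function $\phi$ of \eqref{eq:rep}. Given $\phi$, colour the indices independently: $l$ is red with probability
$1/2+\mu_l(\phi)/4\in[1/4,3/4]$, and blue otherwise. The two colour classes are then treated independently. For a class $\Gamma$
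of size $m\geq1$, let $\tau=m(1+\beta)/2$, and draw $J\in\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$ with mean $\tau$. Give the sign
$+1$ to a uniformly chosen subset $\Gamma_+\subset\Gamma$ of size $J$, and $-1$ to the rest of $\Gamma$.

Given the colours, each sign has mean $\beta$. The sum of the $\eta_l$ over $\Gamma$ equals $2(J-\tau)$, so
$|\sum_{l=1}^N\eta_l|\leq4$. Together with $|\eta_l|\leq2$ and $|\mu_l(G)-\av{G}|\leq\av{\Omega G}$, this proves the first part.

For $u\in\R^N$, let $\bar u_\Gamma$ be the mean of $u$ over $\Gamma$. Then
\begin{equation}\label{eq:split}
\sum_{l\in\Gamma}\eta_lu_l=2\sum_{l\in\Gamma_+}(u_l-\bar u_\Gamma)+2\bar u_\Gamma(J-\tau).
\end{equation}
Let $b=\max_l|u_l|$. Hoeffding's bound on the moment generating function of a sum of bounded variables also holds for sampling
without replacement \cite[Theorem 4]{Hoeffding}. Given $J$, the exponential of the first term on the right of \eqref{eq:split}
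thus has mean at most $e^{2mb^2}$. The exponential of the second term has mean at most $e^{b^2/2}$. Multiplying over the classes
proves the third part.

We turn to the second part. For $m\geq2$, the variance formula for sampling without replacement shows that, given the colours,
\eqref{eq:split} has variance
\[
\frac{4\,\E[J(m-J)]}{m(m-1)}\sum_{l\in\Gamma}(u_l-\bar u_\Gamma)^2+4\bar u_\Gamma^2\,\var\,J
\leq\sum_{l\in\Gamma}(u_l-\bar u_\Gamma)^2+\frac2m\sum_{l\in\Gamma}u_l^2 .
\]
The right-hand side also bounds the variance when $m=1$. The size of the class of a given index stochastically dominates
$1+\mathrm{Bin}(N-1,1/4)$, so its reciprocal has mean at most $4/N$. Hence the terms $(2/m)\sum_\Gamma u_l^2$ contribute at most
$8|u|^2/N$ in expectation, where $|\cdot|$ is the Euclidean norm.

Write $u^\circ:=(u_l-\bar u)_l$ for the centred vector, and let $X:=\sum_lu_l^\circ\,\mu_l(\phi)$. We have
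\[
\sum_\Gamma\sum_{l\in\Gamma}(u_l-\bar u_\Gamma)^2\leq|u^\circ|^2-\frac1N\Big(\sum_{l\text{ red}}u_l^\circ\Big)^2,
\qquad\E\Big[\sum_{l\text{ red}}u_l^\circ\,\Big|\,\phi\Big]=\frac X4 .
\]
Jensen's inequality now gives
\begin{equation}\label{eq:varu}
\E\Big[\Big(\sum_l\eta_lu_l\Big)^2\Big]\leq|u^\circ|^2-\frac{\E[X^2]}{16N}+\frac8N|u|^2 .
\end{equation}
Take $u=y-w$, where $w_l=\mu_l(G)$. By \eqref{eq:rep}, $\sum_lu_l^\circ w_l^\circ=\E[\gamma_GX]$. Expanding
$|y^\circ|^2=|u^\circ+w^\circ|^2$, we find
\[
|u^\circ|^2\leq|y^\circ|^2-2\,\E[\gamma_GX]\leq|y^\circ|^2+\frac{\E[X^2]}{16N}+16N\,\E[\gamma_G^2].
\]
Moreover $|y^\circ|^2=|y|^2-N\bar y^2$, and \eqref{eq:rep} gives $\E[\gamma_G^2]\leq2^s\av{(\Omega G)^2}$ and
\[
|u|^2\leq2|y|^2+2N\max_M G^2\leq2|y|^2+4N\av{G^2}+4N\av{(\Omega G)^2}.
\]
Substituting these bounds into \eqref{eq:varu} proves the second part. \qed

\end{document}
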